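\documentclass[10pt,english,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Cn}{\mathsf{C}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\overline{\mathcal{R}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\In}{\mathrm{In}}

\begin{document}

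\title{Forbidden Minors for Vector Linear Network Codes and the Shannon Bound: Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theory of forbidden minors for multi-source networks was proposed by Li, Weber and Walsh as a way of explaining when linear codes achieve the entire rate region. It is shown here that, for vector linear codes over any fixed finite field, the forbidden minors are as complicated as the networks they are meant to describe. Every minimal network for which such codes suffice is embedded in an explicit forbidden minor with only eight more sources and one more edge. The same is proved for tightness of the Shannon outer bound, with nine more sources, for minimal networks all of whose minors have a tight bound. Next, the linear achievability of an integer rate vector in an arbitrary network is reduced to the sufficiency of linear codes for a single-edge network whose rate region is a known polyhedral cone and whose proper minors are all solved by linear codes. Sufficiency of vector linear codes, and membership in the list of forbidden minors, are thereby shown to be undecidable. The corresponding statements for the Shannon bound are derived from a theorem of Yashfe. Further operators are shown not to help. If linear codes must attain the rates exactly, no recursively enumerable list of obstructions exists under any computable operators. If they need only approach the rates, the networks for which they suffice are not generated from any finite seed list by computable operators. Scalar codes are not treated.
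\end{abstract}

\section{Introduction}

The limits of distributed storage, index coding and multi-session transmission are all described by rate regions of networks under network coding. An exact expression for these regions is available \cite{YYZ}, but it involves the unknown region of entropic vectors. In practice a region is found by matching linear codes with the Shannon outer bound. Each of the two can fail \cite{DFZ05,DFZ07}, and one would like to recognize from the structure of a network whether they do.

Li, Weber and Walsh \cite{LWS} proposed a way to do so. They regard source rates and edge capacities alike as variables, so that the sufficiency of a class of codes is a property of the network alone. They show that this property survives source deletion, edge deletion and edge contraction. It is therefore determined by its \emph{forbidden minors}, the networks that lack it although all their proper minors have it. Their models are the graph minor theorem \cite{RS} and Rota's conjecture \cite{GGW}, in which finitely many obstructions describe an infinite class. The same authors had earlier traced thousands of failures of scalar binary codes in diversity coding to twelve obstructions \cite{MDCS}. They close \cite{LWS} with three problems: I) how much of the space of networks their operators reach, II) whether stronger combination operators can be found, and III) whether there is a notion of forbidden minor that uses combination and embedding operators together.

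This paper determines how far such a theory can go for vector linear codes and for the Shannon bound. After reviewing the model in \S\ref{sec:model} and the required matroid facts in \S\ref{sec:matroid}, we prove in \S\ref{sec:universal} that the forbidden minors are \emph{universal}. Every minimal network with $K$ sources and $L$ edges for which $\F_q$ vector codes suffice is a minor of an explicit forbidden minor with $K+8$ sources and $L+1$ edges (Theorem \ref{thm:universal}). Thus every such network lies within nine operations of an obstruction, and the list of obstructions is no simpler than the list of solved networks. The same holds for the Shannon bound, with $K+9$ sources, provided the bound is tight for all minors of the given network.

One could hope that a richer set of operators would shorten the list. In \S\ref{sec:critical} we show that any linear achievability question can be placed on a single extreme ray of a network whose proper minors are all solved by linear codes (Theorem \ref{thm:hide} and Corollary \ref{cor:complete}). In \S\ref{sec:operators} we deduce that sufficiency is undecidable, and we obtain negative answers to problems I--III that apply to all computable operators (Corollary \ref{cor:operators}). The answer to III concerns codes that attain rates exactly, as in \cite{LWS}. The answer to I and II concerns codes that approach them. Open problems are collected in \S\ref{sec:conclusion}.

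The closest precedent for Theorem \ref{thm:universal} is the theorem of Mayhew, Newman and Whittle \cite{MNW} that every matroid representable over an infinite field is a minor of an excluded minor for that field; see also Mat\'u\v{s} \cite{Matus}. Undecidability is known for questions about one prescribed rate vector or rank function, through the work of C.~T.~Li \cite{CTLi}, K\"uhne and Yashfe \cite{KY}, and Yashfe \cite{Yashfe}. Recently it was also shown for the question whether a given linear index code can be beaten \cite{Bag}. Our problem differs in that a network is solved only when \emph{every} ray of its rate region is accounted for. A construction must therefore control all choices of rates and capacities, in the network and in each of its minors. In two neighboring settings, coding advantage in undirected graphs \cite{Undirected} and Shannon-tightness of Markov random fields \cite{MRF}, finite lists of forbidden minors do exist.

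\section{Background: Network Model, Rate Regions, and Minors}\label{sec:model}

\subsection{Networks and Rate Regions}
We use the edge encoding of \cite[\S IV-A]{LWS}. A $(K,L)$ network $\A$ has a set $\cS$ of $K$ independent sources and a set $\cE$ of $L$ hyperedges, called edges for short. Edge $e$ carries a function of its inputs $\In(e)\subseteq\cS\cup\cE$, and this dependence is acyclic. A sink is a pair $(s,\cI)$ with $s\in\cS$ and $\cI\subseteq(\cS\cup\cE)\setminus s$. It must recover $s$ from $\cI$. A rate vector consists of nonnegative source rates $\omega_s$ and capacities $R_e$. For a set $\cI$ we write $\omega(\cI)=\sum_{s\in\cI}\omega_s$, and similarly for other vectors.

For a set function $h$ on $\cS\cup\cE$, let $h(\cI|\cJ)=h(\cI\cup\cJ)-h(\cJ)$. The network constraints $\mathcal{L}_{\A}$ are
\[
h(s)=\omega_s,\quad h(\cS)=\omega(\cS),\quad h(e)\le R_e,\quad h(e|\In(e))=0,\quad h(s|\cI)=0,
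\]
for all sources, edges and sinks. A cone $\Gamma$ of set functions gives the region $\mathrm{Proj}(\Gamma\cap\mathcal{L}_{\A})$ of rate vectors. The polymatroids give the Shannon outer bound $\R_o(\A)$. The conic hull of the set $\Gamma^*$ of entropic vectors gives $\R_*(\A)$. The conic hull $\Gamma^q$ of the dimension functions of subspace arrangements over $\F_q$ gives $\R_q(\A)$. The capacity region $\R_c(\A)$ is the closure of the set of rate vectors achievable with vanishing error. By \cite[\S II]{LWS},
\begin{equation}\label{eq:chain}
\R_q(\A)\subseteq\R_*(\A)\subseteq\R_c(\A)\subseteq\mathrm{Proj}(\overline{\Gamma^*}\cap\mathcal{L}_{\A})\subseteq\R_o(\A).
\end{equation}

The region $\R_q(\A)$ is the conic hull of the dimension vectors of $\F_q$ vector linear codes, and we denote its closure by $\Rb_q(\A)$. We use three elementary facts. By taking direct sums, every rational point of $\R_q$ has a multiple that is the dimension vector of one code. A code over $\F_{q^m}$ is also a code over $\F_q$. Finally, if all positive source rates of a point of $\Rb_q$ are strictly lowered and all capacities are strictly raised, the result lies in $\R_q$.

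\subsection{Embedding Operations and Forbidden Minors}
\begin{definition}[Minor \cite{LWS}]
\emph{Deleting} a source or an edge removes it from the network and from all input sets. Sinks that demand a deleted source are discarded. \emph{Contracting} an edge $e$ removes it and replaces it by $\In(e)$ in all input sets. Sinks that thereby gain direct access to their demand are discarded. A network obtained by a sequence of these operations is a \emph{minor}, and a \emph{proper} minor if the sequence is nonempty.
\end{definition}

\begin{definition}[Forbidden Minor]
Fix a prime power $q$. We consider three properties of a network:
\begin{itemize}
\item[(P1)] $\R_q=\R_*$, that is, $\F_q$ vector codes suffice exactly;
\item[(P2)] $\Rb_q=\R_c$, that is, $\F_q$ vector codes suffice asymptotically;
\item[(P3)] $\R_c=\R_o$, that is, the Shannon outer bound is tight.
\end{itemize}
In each case we call the region on the left the \emph{inner} region and the one on the right the \emph{outer} region. A \emph{forbidden minor} for a property is a network that lacks it, all of whose proper minors have it.
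\end{definition}

\begin{remark}
In \cite{LWS} every operation is followed by a reduction to a \emph{minimal} network. We omit this step. Each reduction either removes redundant node or sink data or is itself made up of the operations above, and it changes all of the regions by the same rule \cite[Thm.~2]{LWS}. A forbidden minor therefore loses no source and no edge under these reductions. The only feature of a minimal network that we need is condition (C10) of \cite{LWS}: there is a path to each sink from the source it demands.
\end{remark}

\begin{lemma}\label{lem:closed}
Properties (P1) and (P2) are inherited by minors.
\end{lemma}
\begin{IEEEproof}
For (P1) this is \cite[Cor.~4]{LWS}. Let $\A$ have (P2), let $\A'$ arise from it by one operation, and take a point of $\R_c(\A')$. Giving a deleted element rate zero, or a contracted edge a large capacity, extends it to a point of $\R_c(\A)$. The extension is a limit of linear codes for $\A$. Such a code is already a code for $\A'$ after a contraction, and it becomes one when a deleted source is set to zero. If an edge $e$ was deleted, restrict each source to the subspace on which its contribution to $e$ vanishes, as in \cite{JEH}. Each source loses rate at most $R_e$, which tends to zero.
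\end{IEEEproof}

We do not claim the same for (P3), and for that property we will assume what we need of all minors.

\section{Codes and Bounds from Matroids}\label{sec:matroid}
Both of our constructions use the connection between matroids and index coding \cite{ESG,BKL}, which we need here for arbitrary source rates. Let $\M$ be a matroid with ground set $\cM$, rank function $r$, closure operator $\mathrm{cl}$ and rank $\rho$. For nonnegative weights $w$ on $\cM$, define
\[
\mu(w)=\min\{w(\cJ):\cJ\text{ a basis of }\M\}.
\]

\begin{lemma}\label{lem:syndrome}
Let $w$ be integral, and suppose that the contraction $\M/\{x:w_x=0\}$ is representable over $\F$. Then there is a linear map of rank $w(\cM)-\mu(w)$ on $\prod_{x}\F^{w_x}$, called the \emph{syndrome}, with the following property. Whenever $x\in\mathrm{cl}(\cI)$, block $x$ of a vector is determined by its syndrome and its blocks in $\cI$.
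\end{lemma}
\begin{IEEEproof}
For $t=1,2,\ldots$ let $\cF_t=\{x:w_x<t\}$. Take the row space of a matrix representing $\M/\cF_t$, and place it on the $t$-th symbols of the blocks outside $\cF_t$. The direct sum $\cK$ of these spaces has dimension $\sum_t(\rho-r(\cF_t))$. This equals $\mu(w)$, because the greedy basis has exactly $\rho-r(\cF_t)$ elements of weight at least $t$. If $x\in\mathrm{cl}(\cI)$, a vector of $\cK$ that vanishes on the blocks $\cI$ vanishes on block $x$. Hence any linear map with kernel $\cK$ will do.
\end{IEEEproof}

\begin{lemma}\label{lem:rigid}
i) For a new element $\sigma$, the formulas $h_{\M}(\cI)=|\cI|$ and $h_{\M}(\cI\cup\sigma)=|\cM|-\rho+r(\cI)$, for $\cI\subseteq\cM$, define a polymatroid. It satisfies $h_{\M}(\sigma|\cM)=0$, and $h_{\M}(x|\cI\cup\sigma)=0$ for $x\in\mathrm{cl}(\cI)$.

ii) Let $h$ be a polymatroid on $\cM$ with $h(x)\le1$ for all $x$, with $h(\cM)\ge\rho$, and with $h(x|\cC\setminus x)=0$ for all circuits $\cC$ and all $x\in\cC$. Then $h=r$.
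\end{lemma}
\begin{IEEEproof}
i) Both formulas are monotone and submodular in $\cI$. Their difference $|\cM|-\rho-(|\cI|-r(\cI))$ is nonnegative and nonincreasing in $\cI$. The two identities are immediate.

ii) Every set has the same $h$-value as a maximal independent subset of it. In particular $h(\cJ)\ge\rho$ for every basis $\cJ$. With $h(x)\le 1$ this gives $h(\cI)=|\cI|$ for all independent $\cI$.
\end{IEEEproof}

We choose a \emph{core} matroid for each property. For (P1) and (P2) it is the Fano matroid if $q$ is odd and the non-Fano matroid if $q$ is even. These have seven elements and are representable over $\F_2$ and $\F_3$, respectively. Each violates a linear rank inequality valid over $\F_q$ \cite{BKL,DFZ15}, so $r\notin\overline{\Gamma^q}$. Their single-element contractions have rank two, and are therefore representable over a finite extension of $\F_q$. For (P3) the core is the V\'amos matroid, which has eight elements and satisfies $r\notin\overline{\Gamma^*}$ \cite{DFZ07}. Its single-element contractions have seven elements, so each is representable over some finite field \cite{Oxley}. None of the cores has a coloop.

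\section{Embedding a Given Network in a Forbidden Minor}\label{sec:universal}
In this section we attach a core to an arbitrary network $\A$ so that the core's defect is visible only while every source of $\A$ has positive rate and every edge of $\A$ has positive, finite capacity.

\subsection{Definition of the Construction}
\begin{definition}\label{def:B}
Let $\M$ be a core, fix $y\in\cM$, and put $\cX=\cM\setminus y$. The network $\B(\A)$ has sources $\cS\cup\cX\cup\{z,u\}$ and edges $\cE\cup\{0\}$, where $z$, $u$ and $0$ are new. Write $\cY=\cS\cup\{z\}$. Edge $0$ has all sources as inputs, and $e\in\cE$ has inputs $\In(e)\cup\{z,u\}$. The sinks are
\begin{itemize}
\item[(S1)] $(s,\cI\cup\{z,u\})$ for every sink $(s,\cI)$ of $\A$;
\item[(S2)] $(z,\{e,u\}\cup\cS)$ for every $e\in\cE$;
\item[(S3)] $(u,\{0\}\cup\cE\cup\cY)$;
\item[(S4)] $(s',\{0,s\})$ for all distinct $s,s'\in\cY$;
\item[(S5)] $(x,\{0\}\cup(\cC\setminus x))$ for every circuit $\cC$ of $\M$ and every $x\in\cC$. Here $y$ is read as $z$ when it is the demand and as $u$ when it is an input.
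\end{itemize}
\end{definition}

Contracting edge $0$ discards the sinks (S3)--(S5). Deleting $\cX\cup\{z,u\}$ then leaves exactly $\A$, so $\A$ is a proper minor of $\B(\A)$.

The sinks (S4) make all of $\cY$ act as the one element $y$, and (S3) passes this element on to $u$. The edges of $\A$ can carry part of $u$ in addition to their own traffic, because each user of an edge can cancel what it does not want. Masking of this kind is familiar from index coding \cite{EEL}. For a rate vector of $\B(\A)$, accordingly, define
\[
v=\max\{0,\omega_u-R(\cE)\},\qquad w_y=\min\Big\{v,\min_{s\in\cY}\omega_s\Big\},\qquad w_x=\omega_x\quad(x\in\cX),
\]
\begin{equation}\label{eq:Phi}
\Phi=\omega(\cY)+(v-w_y)+\big(w(\cM)-\mu(w)\big).
\end{equation}
The three terms of \eqref{eq:Phi} are nonnegative. Also $\Phi$ is the maximum over bases $\cJ$ of $\omega(\cY)+\omega(\cX\setminus\cJ)+v$ if $y\notin\cJ$, and of $\omega(\cY)+\omega(\cX\setminus\cJ)+v-w_y$ if $y\in\cJ$. It is therefore a maximum of finitely many integer linear forms, nondecreasing in the source rates and nonincreasing in the capacities.

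\subsection{Rate Regions of the Minors}
Let $\B'$ be a minor of $\B(\A)$, and let $\A'$ be the minor of $\A$ obtained by those operations that act on elements of $\A$. We regard a deleted source or edge as having rate $0$, and a contracted edge as having capacity $\infty$. For any of our regions $\R$, consider the conditions
\begin{equation}\label{eq:cond}
\text{(a) the restriction to $\A'$ lies in $\R(\A')$};\qquad
\text{(b) $\omega_z\le R_e$ for all $e\in\cE$};\qquad
\text{(c) $R_0\ge\Phi$}.
\end{equation}

\begin{theorem}\label{thm:regions}
Fix one of (P1)--(P3) and its core. For the outer region $\R$, every point of $\R(\B')$ satisfies \eqref{eq:cond}. If $\B'$ is a proper minor, then for the inner region $\R$, every rate vector satisfying \eqref{eq:cond} lies in $\R(\B')$.
\end{theorem}
\begin{IEEEproof}
\emph{Converse.} The edges and sinks of $\A'$ appear in $\B'$ with no extra inputs other than $z$ and $u$. Conditioning on these two sources turns a feasible polymatroid for $\B'$ into one for $\A'$, and it preserves the conic hull of $\Gamma^*$. For $\R_c$, fix values of $z$ and $u$ for which the probability of an error is at most its average. This proves (a).

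It suffices to prove (b) and (c) on $\R_o(\B(\A))$. Indeed, a feasible polymatroid for $\B'$ extends to $\B(\A)$ by giving deleted elements rank zero and letting contracted edges copy their inputs, and the conditions persist when capacities are raised to $\infty$. We use the fact that if some sources can be decoded from some edges and the remaining sources, then their total rate is at most the total capacity of those edges. Applied to (S2), this gives (b). For (c), take a basis $\cJ$ with $w(\cJ)=\mu(w)$.

Suppose that $y\notin\cJ$. From edge $0$ and $\cJ$, the sinks (S5) of the fundamental circuits decode $\cX\setminus\cJ$ and $z$, and then (S4) decodes $\cY$. With the edges $\cE$ as well, (S3) decodes $u$. The two resulting bounds give $R_0\ge\omega(\cX\setminus\cJ)+\omega(\cY)+v=\Phi$.

Suppose that $y\in\cJ$ and $w_y=v$. From edge $0$, $u$ and $\cJ\setminus y$ we decode $\cX\setminus\cJ$. Since $y$ lies in a circuit, we next decode $z$, and then $\cY$. Thus $R_0\ge\omega(\cX\setminus\cJ)+\omega(\cY)=\Phi$.

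Otherwise $y\in\cJ$ and $w_y=\omega_s<v$ for some $s\in\cY$, so that $v=\omega_u-R(\cE)$. From all edges, $s$ and $\cJ\setminus y$ we decode $\cY\setminus s$, then $u$, then $\cX\setminus\cJ$. Thus $R_0+R(\cE)\ge\omega(\cY)-\omega_s+\omega_u+\omega(\cX\setminus\cJ)$, which is again (c).

\emph{Achievability.} We first observe that, unless edge $0$ is contracted, \emph{some weight $w_x$ with $x\in\cM$ is zero}. This is clear if a source is deleted. If an edge of $\cE$ is contracted, then $v=0$. If an edge of $\cE$ is deleted, then $\omega_z=0$ by (b). If edge $0$ is deleted, then $\omega_z=0$ by (c). So Lemma \ref{lem:syndrome} applies over some finite field $\F$, which for (P1) and (P2) is an extension of $\F_q$.

It is enough to treat rational points for which $\A'$ has a code. For (P1), the restriction in (a) lies in a cone generated by finitely many dimension vectors. Together with (b) and (c) this defines a rational polyhedral cone, which is generated by its rational points. For (P2) and (P3), lower the positive source rates and raise the capacities of $\B'$ slightly, which preserves \eqref{eq:cond}, and pass to the limit afterwards. After scaling, all alphabets are thus powers of $\F$, and $\A'$ has a code with edge symbols $U_e\in\F^{R_e}$. It is $\F_q$-linear for (P1) and (P2), and has arbitrarily small error probability for (P3).

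On each surviving edge $e\in\cE$ send
\begin{equation}\label{eq:mask}
U_e+z_e+u_e .
\end{equation}
Here $z_e$ is the source $z$ padded with zeros, which fits by (b). If no edge of $\cE$ is contracted, the $u_e$ are padded pieces that together make up the last $\omega_u-v\le R(\cE)$ symbols of $u$. Otherwise the sink (S3) has been discarded and we take $u_e=0$. The encoders of these edges and the sinks (S1) know $z$ and $u$, so they remove the masks and run the code for $\A'$. The sinks (S2) and (S3) know the sources of $\A'$ and can compute every $U_e$. Hence (S2) recovers $z$, unless $\omega_z=0$ and there is nothing to recover, and (S3) recovers the $u_e$.

If edge $0$ is contracted, no other sinks remain. Otherwise let $\hat s$ denote the first $w_y$ symbols of a source $s\in\cY\cup\{u\}$, and send on edge $0$
\begin{itemize}
\item $\hat s-\hat u$ and the remaining symbols of $s$, for each $s\in\cY$;
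\item the $v-w_y$ symbols of $u$ that follow $\hat u$;
\item the syndrome of Lemma \ref{lem:syndrome}, computed from the sources $\cX$ with $\hat u$ as block $y$.
\end{itemize}
The three lengths are the three terms of \eqref{eq:Phi}. Any source in $\cY$ now reveals $\hat u$, and $\hat u$ reveals all of $\cY$. This serves (S4), and it gives (S3) the first $v$ symbols of $u$. A sink (S5) obtains its block from the syndrome, and if that block is $\hat u$ it goes on to recover $z$.
\end{IEEEproof}

\subsection{Universality of Forbidden Minors}
\begin{theorem}\label{thm:universal}
Let $\A$ be a minimal $(K,L)$ network, or any $(K,L)$ network satisfying (C10).

i) If $\A$ has (P1), respectively (P2), then it is a minor of a $(K+8,L+1)$ forbidden minor for (P1), respectively (P2).

ii) If every minor of $\A$, including $\A$, has (P3), then $\A$ is a minor of a $(K+9,L+1)$ forbidden minor for (P3).
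\end{theorem}
\begin{IEEEproof}
The network is $\B=\B(\A)$. Every minor $\A'$ of $\A$ has the property in question, by Lemma \ref{lem:closed} or by assumption. So \eqref{eq:cond} is the same for the inner and the outer region, and by Theorem \ref{thm:regions} every proper minor of $\B$ has the property. To see that $\B$ does not, consider the rate vector
\begin{equation}\label{eq:bad}
\omega_s=1\ \ (s\in\cY\cup\cX),\qquad R_e=K+1\ \ (e\in\cE),\qquad \omega_u=1+R(\cE),\qquad R_0=|\cY|+|\cM|-\rho .
\end{equation}
Here $v=1$, all weights equal $1$, and $R_0=\Phi$.

\emph{The vector lies in the outer region.} By (C10), forwarding each source in a slot of its own is a code for $\A$ over any field. For (P1) and (P2) the core is representable over a finite field, so the code in the proof of Theorem \ref{thm:regions} works over that field. Thus \eqref{eq:bad} lies in $\R_*(\B)\subseteq\R_c(\B)$.

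For (P3) we use the same code with the syndrome replaced by the element $\sigma$ of Lemma \ref{lem:rigid}. Let $h_1=h_{\M}$. Let $h_2$ be the dimension function of all symbols of the code other than the sources $\cX$ and the syndrome. The two ground sets share only the element $y=\hat u$, which has rank one in both. Writing $\cI_1,\cI_2$ for the intersections of a set $\cI$ with the two ground sets, form the parallel connection
\[
h(\cI)=\min\big\{h_1(\cI_1)+h_2(\cI_2),\ h_1(\cI_1\cup y)+h_2(\cI_2\cup y)-1\big\}.
\]
It is the minimum of two monotone submodular functions whose difference is monotone, so it is a polymatroid \cite{Lovasz}. It restricts to $h_1$ and $h_2$, and it makes the sources independent. Every encoding and decoding step is a succession of functional dependences within $h_1$ or $h_2$. Hence \eqref{eq:bad} lies in $\R_o(\B)$.

\emph{The vector does not lie in the inner region.} Otherwise there is a feasible $h$ in $\overline{\Gamma^q}$ for (P1) and (P2), by compactness, or in $\overline{\Gamma^*}$ for (P3), by \eqref{eq:chain}. Let $h'=h(\,\cdot\,|\cE\cup\{0\})$, which lies in the same closed cone. The total source rate in \eqref{eq:bad} exceeds the total capacity by $\rho$, so the set of all sources has $h'$-rank at least $\rho$. Under $h'$, the source $z$ determines $\cY$ by (S4) and then $u$ by (S3). Together with (S5), this shows that the restriction of $h'$ to $\cX\cup\{z\}$, with $z$ in the role of $y$, satisfies Lemma \ref{lem:rigid} ii). It therefore equals $r$, contrary to the choice of the core.
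\end{IEEEproof}

\begin{example}
All $744{,}119$ minimal networks with $K+L\le5$ tabulated in \cite{LWS} satisfy $\R_*=\R_o$, and so do their minors \cite[Cor.~4]{LWS}. Each of them is therefore a minor of a forbidden minor for the Shannon bound with at most $15$ sources and edges in total.
\end{example}

The number of obstructions grows doubly exponentially, even when the number of sources is bounded and networks with the same rate region are counted once.

\begin{corollary}\label{cor:count}
For each of (P1)--(P3) and each $L\ge2$, the forbidden minors with at most $10$ sources and $L+1$ edges have at least $2^{\binom{L}{\lfloor L/2\rfloor}}/(10!\,(L+1)!)$ capacity regions that are distinct up to relabeling.
\end{corollary}
\begin{IEEEproof}
Take one source, $L$ edges with that source as input, and one sink for each member $\cI$ of a family of $\lfloor L/2\rfloor$-subsets of the edges. MDS codes achieve the cut-set bounds $R(\cI)\ge\omega$. Thus $\R_q=\R_o$ for this network $\A$, and hence for its minors \cite[Cor.~4]{LWS}. The region determines the family: the vector with $\omega=1$, capacity $0$ on $\cI$ and capacity $1$ elsewhere is achievable exactly when $\cI$ is not a member. Finally, $\R_c(\A)$ is the projection of $\R_c(\B(\A))$. One inclusion is (a), and for the other we give the new sources rate zero and make $R_0$ large. So different families give different labeled regions, and we divide by the number of relabelings.
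\end{IEEEproof}

\section{Placing an Arbitrary Coding Problem on One Ray}\label{sec:critical}
Theorem \ref{thm:universal} concerns the three operations of \cite{LWS}. We now prepare a limitation that does not depend on the choice of operations, by constructing networks in which everything is known except whether one ray is linearly achievable. Let $p$ be the characteristic of $\F_q$.

\subsection{Critical Networks}
\begin{definition}
Let $\M$ be a loopless matroid of rank three that is representable over some finite field. A \emph{rule} is a pair $\cI\to x$ with $x\in\mathrm{cl}(\cI)\setminus\cI$. Take a set of rules that includes the \emph{basis rules} $\cJ\to x$ for all bases $\cJ$ and all $x\notin\cJ$. Its \emph{critical network} $\Cn$ has sources $\cM$, one edge $0$ with all sources as inputs, and a sink $(x,\cI\cup\{0\})$ for each rule. The \emph{apex} is the rate vector with all $\omega_x=1$ and $R_0=|\cM|-3$.
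\end{definition}

\begin{lemma}\label{lem:critical}
For a critical network,
\begin{equation}\label{eq:critical}
\R_*(\Cn)=\R_c(\Cn)=\R_o(\Cn)=\{R_0\ge\omega(\cM)-\mu(\omega)\},
\end{equation}
and every proper minor satisfies $\R_q=\R_o$. The network has (P1) if and only if the apex lies in $\R_q(\Cn)$, and (P2) if and only if the apex lies in $\Rb_q(\Cn)$.
\end{lemma}
\begin{IEEEproof}
The basis rules give the converse in \eqref{eq:critical}, and Lemma \ref{lem:syndrome} gives codes over a field that represents $\M$. If some $\omega_x=0$, the lemma applies over an extension of $\F_q$, because $\M/x$ has rank two. So these faces lie in $\R_q$, which settles the minors obtained by deleting sources. A minor without edges has $\R_q=\R_o$ trivially. Finally, $\mu(\omega)=3t+\mu(\omega-t\mathbf{1})$ for $t=\min_x\omega_x$. Every point of \eqref{eq:critical} is therefore a multiple of the apex plus a point of one of these faces.
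\end{IEEEproof}

To treat exact and asymptotic codes together we use two kinds of rings. A \emph{matrix ring} is $M_n(\F_q)$ for some $n\ge1$. A \emph{limit ring} is a product $\prod_{k\ge1} M_{n_k}(\F_q)$ modulo the ideal of sequences $(T_k)$ with $\mathrm{rank}(T_k)/n_k\to0$; similar limits are used in \cite{KY}. Both are nonzero rings of characteristic $p$. Over either of them, a square matrix with a one-sided inverse is invertible, because $\mathrm{rank}(I-TT')=\mathrm{rank}(I-T'T)$ for square matrices over a field.

Fix a basis $d_1,d_2,d_3$ of $\M$. A \emph{realization} of the rules over a ring $\Lambda$ is a family of rows $\phi_x\in\Lambda^3$ in which $\phi_{d_1},\phi_{d_2},\phi_{d_3}$ are the standard unit rows and $\phi_x\in\sum_{i\in\cI}\Lambda\phi_i$ for every rule $\cI\to x$.

\begin{lemma}\label{lem:ring}
The apex lies in $\R_q(\Cn)$ if and only if the rules have a realization over a matrix ring. It lies in $\Rb_q(\Cn)$ if and only if they have one over a limit ring.
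\end{lemma}
\begin{IEEEproof}
We prove the second statement. The first is the same argument with every $o(n)$ replaced by $0$. If the apex lies in $\Rb_q$, there are codes with sources $Y_x\in\F_q^n$ and $R_0\le(|\cM|-3)n+o(n)$. The kernel $\cK$ of the encoder has dimension at least $3n-o(n)$. On $\cK$, each rule holds as a linear identity $Y_x=\sum_i T_iY_i$. In particular $Y_x=\phi_xY$ on $\cK$, where $Y=(Y_{d_1},Y_{d_2},Y_{d_3})$ and $\phi_x$ is an $n\times3n$ matrix. Hence $Y$ ranges over a subspace of codimension $o(n)$. The matrix $\phi_x-\sum_iT_i\phi_i$ vanishes on this subspace, so it has rank $o(n)$.

Conversely, given such matrices, send $Y_x-\phi_xY$ for all $x\notin\{d_1,d_2,d_3\}$. For each rule send also $(\phi_x-\sum_iT_i\phi_i)Y$, which takes $o(n)$ symbols. The sink of the rule finds the $\phi_iY$, then $\phi_xY$, and then $Y_x$.
\end{IEEEproof}

In a realization over either kind of ring, the rows of any basis of $\M$ generate $\Lambda^3$, so they form an invertible matrix. Consequently, if $\{i,j,k\}$ and $\{x,j,k\}$ are bases, then the coefficient of $\phi_i$ in the expansion of $\phi_x$ over $\phi_i,\phi_j,\phi_k$ is a unit. Multiplying a row on the left by a unit does not affect any rule.

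\subsection{Encoding a System of Equations}
Encodings of algebra by incidences go back to von Staudt, and they have been used for networks and multilinear matroids in \cite{DFZ08,KPY,KY}. What is new here is that all points of the encoding are \emph{parallel} in $\M$ to two fixed points. The rate region \eqref{eq:critical} then takes no notice of the equations. An $\F_q$ code cannot represent $\M$, so it has to pull the parallel points apart, and it can do so only by solving the equations.

\begin{theorem}\label{thm:hide}
Fix $q$. There is an algorithm that takes a finite system of polynomial equations, with integer coefficients and noncommuting unknowns, and returns a critical network $\Cn$ such that

i) $\Cn$ has (P1) if and only if the system is solvable over a matrix ring;

ii) $\Cn$ has (P2) if and only if the system is solvable over a limit ring.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: normal form.} Introduce $Z_0=1$ and new unknowns for partial products, and write coefficients modulo $p$ as repeated terms. The system then has variables $Z_0,\ldots,Z_k$, and each equation has the form
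\begin{equation}\label{eq:normal}
\sum_{i=1}^m Z_{a_i}Z_{b_i}=0,\qquad m\ge1 .
\end{equation}
For each $a$, include the trivially true equation $Z_aZ_0+(p-1)Z_0Z_a=0$, written in this form.

\emph{Step 2: the matroid.} Choose a prime $\ell\ne p$. Let $\theta$ be either $1\in\F_\ell$ or a primitive $\ell$-th root of unity in $\overline{\F}_p$, and put $\tau_j=1+\theta+\cdots+\theta^{j-1}$. In both cases $\tau_0,\ldots,\tau_{\ell-1}$ are distinct and $\tau_\ell=\tau_0=0$. Consider the points
\begin{equation}\label{eq:reid}
o=(0,0,1),\quad d_1=(1,-1,0),\quad c=(1,-\theta,1),\quad f_j=(1,0,\tau_j),\quad g_j=(0,1,\tau_j)\qquad(j\in\mathbb{Z}_\ell).
\end{equation}
The following triples are dependent in both cases, and we call them \emph{ordinary}: those within $\{o,f_0,\ldots,f_{\ell-1}\}$, those within $\{o,g_0,\ldots,g_{\ell-1}\}$, the triples $\{d_1,g_j,f_j\}$, and the triples $\{c,g_j,f_{j+1}\}$. The triples $\{d_1,c,f_j\}$ and $\{d_1,c,g_j\}$ have determinant $\pm\theta^j\ne0$. The only other dependent triple is $\{o,d_1,c\}$, and it is dependent only for $\theta=1$.

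Start with the matroid given by $\theta=1$, which is the Reid geometry of characteristic $\ell$. Add two points $d_2,d_3$ in general position. For each $a\in\{0,\ldots,k\}$, add $\alpha_a$ parallel to $d_1$ and $\beta_a$ parallel to $d_2$. For each equation \eqref{eq:normal}, add a \emph{chain} of elements $\gamma_1,\delta_1,\ldots,\gamma_m,\delta_m$ parallel to $d_1$, and put $\delta_0=d_1$. Add one extra chain with $m=1$ and $a_1=b_1=0$, and call its last element $\delta^*$. The resulting matroid $\M$ is representable over a finite field of characteristic $\ell$.

\emph{Step 3: the rules.} Take all basis rules, and the rules that derive each point of an ordinary triple from the other two. For all $a$, and along every chain, take
\begin{equation}\label{eq:rules}
\begin{gathered}
\{d_1,d_2\}\to\alpha_a,\qquad \{d_2,d_3\}\to\beta_a,\qquad \{d_1,d_3\}\to\delta_i,\\
\{\delta_{i-1},d_2\}\to\gamma_i,\qquad \{\alpha_{a_i},d_3\}\to\gamma_i,\qquad \{\gamma_i,\beta_{b_i}\}\to\delta_i .
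\end{gathered}
\end{equation}
For every chain except the extra one, take the \emph{closing rule} $\{d_1\}\to\delta_m$. Each of these is a rule of $\M$, because its output is parallel to one of its inputs. Lastly take
\begin{equation}\label{eq:guard}
\{d_1,\delta^*,c\}\to o,
\end{equation}
which is a rule because $\{o,d_1,c\}$ is a circuit of $\M$. By Lemmas \ref{lem:critical} and \ref{lem:ring}, it remains to show that the rules have a realization over a ring of either kind if and only if the system is solvable over a ring of that kind.

\emph{Step 4: from a realization to a solution.} Let $\phi$ be a realization over $\Lambda$. We first show that $\phi_o,\phi_{d_1},\phi_c$ generate $\Lambda^3$. For this purpose use coordinates relative to the basis $f_0,g_0,o$. By the ordinary triples, and after rescaling rows by units,
\[
\phi_{d_1}=(1,-1,0),\qquad \phi_{f_j}=(1,0,t_j),\qquad \phi_{g_j}=(0,1,t_j'),\qquad \phi_c=(1,-\vartheta,t),
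\]
with entries in $\Lambda$ and $t_0=t_0'=0$. The triples $\{d_1,g_j,f_j\}$ give $t_j'=t_j$, and the triples $\{c,g_j,f_{j+1}\}$ give $t_{j+1}=t+\vartheta t_j$. Now $t=t_1$ is a unit, since $\{f_0,g_0,f_1\}$ is a basis. Hence $t_\ell=t_0=0$ yields $\sum_{j<\ell}\vartheta^j=0$. It follows that $\ell=\sum_{j<\ell}(1-\vartheta^j)$ is the product of $1-\vartheta$ with a polynomial in $\vartheta$. As $\ell$ is a unit, so is $1-\vartheta$. The claim follows from $\phi_c-\phi_{d_1}-t\phi_o=(0,1-\vartheta,0)$.

Return to the coordinates $d_1,d_2,d_3$. Rescale so that elements parallel to $d_1$ have first coordinate $1$ and elements parallel to $d_2$ have second coordinate $1$. The first five rules in \eqref{eq:rules} give
\begin{equation}\label{eq:rows}
\phi_{\alpha_a}=(1,-C_a,0),\quad \phi_{\beta_a}=(0,1,D_a),\quad \phi_{\delta_i}=(1,0,T_i),\quad \phi_{\gamma_i}=(1,-C_{a_i},T_{i-1})
\end{equation}
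for some $C_a,D_a,T_i\in\Lambda$ with $T_0=0$. The sixth then gives
\begin{equation}\label{eq:sums}
T_i=T_{i-1}+C_{a_i}D_{b_i}.
\end{equation}
By the closing rules, $\sum_iC_{a_i}D_{b_i}=0$ for every equation.

By \eqref{eq:guard} and the claim, the rows $\phi_{d_1},\phi_{\delta^*},\phi_c$ generate $\Lambda^3$. So $\phi_{\delta^*}-\phi_{d_1}=(0,0,C_0D_0)$ is a row of an invertible matrix. Thus $C_0D_0$ has a right inverse, and $C_0$ and $D_0$ are units. The equations added in Step 1 say that $C_aD_0=C_0D_a$. Put $Z_a=C_0^{-1}C_a=D_aD_0^{-1}$. Then $Z_0=1$ and $C_aD_b=C_0Z_aZ_bD_0$, so the $Z_a$ solve \eqref{eq:normal} over $\Lambda$.

\emph{Step 5: from a solution to a realization.} Let the $Z_a$ be $n\times n$ matrices over $\F_q$, with $Z_0=I$, such that every left side in \eqref{eq:normal} has rank at most $\eta n$. Take the points \eqref{eq:reid} over $\overline{\F}_p$, add $d_2,d_3$ in general position, and change coordinates so that $d_1,d_2,d_3$ are the unit rows. Regard the entries of these rows as scalar $n\times n$ matrices. For $\epsilon\in\overline{\F}_p$, define the other rows by \eqref{eq:rows} and \eqref{eq:sums} with $C_a=D_a=\epsilon Z_a$.

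At $\epsilon=0$, parallel elements have equal rows. By Step 2, every basis of $\M$ then gives a $3n\times3n$ matrix with nonzero determinant. These finitely many determinants are polynomials in $\epsilon$, so they are all nonzero for some $\epsilon\ne0$. With this choice the basis rules hold. The rules of the ordinary triples and \eqref{eq:rules} hold by construction. Rule \eqref{eq:guard} holds because $\phi_{\delta^*}=(1,0,\epsilon^2)$ and $\{d_1,d_3,c\}$ is a basis. The closing rules hold up to a matrix of rank at most $\eta n$.

All entries lie in some field $\F_{q^N}$. Embedding it in $M_N(\F_q)$ multiplies sizes and ranks by $N$. Taking $\eta=0$ gives a realization over a matrix ring, and taking a sequence with $\eta\to0$ gives one over a limit ring.
\end{IEEEproof}

\begin{corollary}\label{cor:complete}
Fix $q$. From any network $\A$ and any integer rate vector $\mathbf{R}$ one can compute a critical network that is a forbidden minor for (P1) if and only if $\mathbf{R}\notin\R_q(\A)$, and a forbidden minor for (P2) if and only if $\mathbf{R}\notin\Rb_q(\A)$.
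\end{corollary}
\begin{IEEEproof}
Take as unknowns the local encoding and decoding coefficients of a code with dimension vector $\mathbf{R}$. Correct decoding is a system of polynomial equations in these unknowns \cite{KM}. Its solutions over $M_n(\F_q)$ are the codes with dimension vector $n\mathbf{R}$. So it is solvable over a matrix ring exactly when $\mathbf{R}\in\R_q(\A)$.

If the equations hold up to rank $o(n)$, restrict each source to the common kernel of the error matrices acting on it. This costs $o(n)$ dimensions, so $\mathbf{R}\in\Rb_q(\A)$. Conversely, take a code whose dimensions are within $o(n)$ of $n\mathbf{R}$. Restricting the sources by $o(n)$ dimensions makes all surplus source and edge symbols vanish. Padding with zeros then gives matrices that satisfy the equations up to rank $o(n)$. Now apply Theorem \ref{thm:hide}, noting that by Lemma \ref{lem:critical} a critical network lacks (P1) or (P2) exactly when it is a forbidden minor for that property.
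\end{IEEEproof}

\section{Consequences for Operators}\label{sec:operators}
We now apply these constructions to decision problems, and then to the three problems of \cite{LWS}. We use three known theorems.
\begin{itemize}
\item No algorithm decides, from a finite group presentation and a word, whether the word is nontrivial in some finite quotient (Slobodskoi \cite{Slobodskoi}).
\item Some finitely presented solvable group has an undecidable word problem (Kharlampovich \cite{Kharlampovich}). Solvable groups are sofic \cite{Pestov}.
\item No algorithm decides whether the rank function of a given matroid lies in $\overline{\Gamma^*}$ (Yashfe \cite{Yashfe}).
\end{itemize}
The use of the first two for exact and approximate representations, respectively, follows \cite{KY}. We write r.e.\ for recursively enumerable.

\subsection{Undecidability}
\begin{theorem}\label{thm:undecidable}
Fix $q$. The set of networks that lack (P1) is not r.e., and the set of networks that have (P2) is not r.e. For both properties it is undecidable whether a network has the property and whether it is a forbidden minor. All of this holds already for critical networks.
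\end{theorem}
\begin{IEEEproof}
Given a finite presentation of a group $G$ and a word $W$, take unknowns for the generators and their inverses, and three further unknowns $U,V,T$. Impose the inverse relations, the relators, and
\begin{equation}\label{eq:word}
U(W-1)+V(W-1)T=1 .
\end{equation}
A solution over a nonzero ring gives a homomorphism from $G$ to its group of units under which $W\ne1$.

In the other direction, suppose that $W$ is an $n\times n$ permutation matrix with at most $\eta n$ fixed points. The dimension of $\ker(W-1)$ is the number of cycles, which is at most $(1+\eta)n/2$. So there is an invertible $T$ for which the kernels of $W-1$ and $(W-1)T$ meet in dimension at most $\eta n$. Then \eqref{eq:word} can be satisfied up to rank $\eta n$.

The regular representation of a finite quotient in which $W$ is nontrivial has $\eta=0$. Hence the system is solvable over a matrix ring if and only if $W$ is nontrivial in a finite quotient of $G$. This condition is r.e.\ and undecidable, so its negation is not r.e.

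If $G$ is sofic and $W\ne1$ in $G$, the generators can be sent to permutations so that the relators move $o(n)$ points and $W$ fixes $o(n)$ points. Hence, for Kharlampovich's group, the system is solvable over a limit ring if and only if $W\ne1$. The negation of this condition is r.e.\ and undecidable, so the condition is not r.e. Theorem \ref{thm:hide} and Lemma \ref{lem:critical} now give all the claims.
\end{IEEEproof}

\begin{theorem}\label{thm:shannon}
It is undecidable whether a network with at most one edge has (P3), and whether it is a forbidden minor for (P3).
\end{theorem}
\begin{IEEEproof}
For a matroid $\M$, let $\A_{\M}$ have sources $\cM$, one edge $0$ with all sources as inputs, and the sinks $(x,\{0\}\cup(\cC\setminus x))$ for all circuits $\cC$ and $x\in\cC$. By Lemma \ref{lem:rigid} i), the vector $\mathbf{R}_{\M}$ with unit source rates and $R_0=|\cM|-\rho$ lies in $\R_o(\A_{\M})$. If $\A_{\M}$ has (P3), there is a feasible $h\in\overline{\Gamma^*}$ for this vector. Lemma \ref{lem:rigid} ii) applied to $h(\,\cdot\,|0)$ then gives $r\in\overline{\Gamma^*}$.

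Conversely, let $r\in\overline{\Gamma^*}$. Take random variables on finite alphabets whose entropies are within $\epsilon$ of $r$, and a type class $\mathcal{T}$ of large length $n$ close to their joint distribution. Then $|\mathcal{T}|\ge2^{n(\rho-O(\epsilon))}$, and the values of each coordinate can be identified with a subset of $\F_2^m$, where $n\le m\le n(1+O(\epsilon))$. For each sink, the coordinates $\cC\setminus x$ of a member of $\mathcal{T}$ leave at most $2^{O(\epsilon)n}$ candidates for coordinate $x$. As in \cite{Alon}, a random choice of $O(m|\cM|)\,2^{m|\cM|}/|\mathcal{T}|$ translates of $\mathcal{T}$ covers $(\F_2^m)^{\cM}$. Send the index of a translate that contains the source vector and, for each sink, the position of the correct candidate. Letting $\epsilon\to0$ shows that $\mathbf{R}_{\M}\in\R_c(\A_{\M})$.

The same argument applies to every contraction $\M/\cF$, with the sources in $\cF$ given rate zero. Layering these codes as in Lemma \ref{lem:syndrome} achieves the Shannon-type bound $R_0\ge\omega(\cM)-\mu(\omega)$ for all $\omega$, also after sources are deleted. Minors without edges are trivial. So every minor of $\A_{\M}$ has (P3).

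Thus three statements are equivalent: $r\in\overline{\Gamma^*}$; the network $\A_{\M}$ has (P3); and none of the finitely many minors of $\A_{\M}$ is a forbidden minor for (P3). Yashfe's theorem completes the proof.
\end{IEEEproof}

\subsection{Combination and Embedding Operators}
By a \emph{computable operator} we mean any algorithm that takes a finite list of networks and returns a finite list of networks, which may be larger or smaller. All combination operators, embedding operators and minimality reductions of \cite{LWS} are examples.

\begin{corollary}\label{cor:operators}
Fix $q$.

i) For none of (P1)--(P3) are there a finite list of networks and a decidable containment relation such that a network lacks the property if and only if it contains a member of the list.

ii) For (P1) this remains impossible when the list and the relation are only required to be r.e. In particular it is impossible when containment means reachability under a finite set of computable operators, with no cap on the size of intermediate networks.

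iii) Starting from a finite or r.e.\ list of networks with (P2), any finite set of computable operators that preserve (P2) misses infinitely many critical networks with (P2).
\end{corollary}
\begin{IEEEproof}
In i) the property would be decidable, contrary to Theorems \ref{thm:undecidable} and \ref{thm:shannon}. In ii) the networks lacking (P1) would be r.e. In iii) the networks reached form an r.e.\ set, all of whose members have (P2). If it missed only finitely many critical networks with (P2), we could add these and enumerate the nontrivial words of Kharlampovich's group through the proof of Theorem \ref{thm:undecidable}.
\end{IEEEproof}

Part ii) answers problem III of \cite{LWS} for vector codes, with sufficiency as defined there. Part iii) shows that for asymptotic sufficiency the coverage in problem I is incomplete, whatever computable operators are supplied in answer to problem II. The missed networks have a single edge and the explicit polyhedral rate region \eqref{eq:critical}.

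\section{Conclusions and Future Work}\label{sec:conclusion}
This paper studied the forbidden network minors for the sufficiency of vector linear codes and for the tightness of the Shannon outer bound. Every minimal network that has one of these properties, together with all its minors, lies within ten operations of a forbidden minor for it. The properties and their lists of forbidden minors are undecidable. For vector linear codes, every achievability question for an integer rate vector already arises in a network whose proper minors are all solved. A finite theory modeled on graph minors or on Rota's conjecture is therefore not available for these properties.

Three questions are left open: I) whether Theorem \ref{thm:universal} holds for scalar codes, which our construction does not cover because it needs long blocks on edge $0$; II) whether Corollary \ref{cor:operators} ii) holds for (P2) and iii) for (P1); and III) which restricted families of networks do have finitely many forbidden minors. By Corollary \ref{cor:count} and Theorem \ref{thm:undecidable}, it is not enough to allow only ten sources, or only one edge.

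\end{document}
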